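# How Many Bearing Measurements Does Optimal Collision Avoidance Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turn-limited aircraft that continuously measures the bearing of a slower, agile hazard can secure the same miss-distance as one with full state information. This paper asks how many of those measurements are needed. We consider deterministic strategies and exact bearings, in two or three dimensions, and require optimality from every initial position. A single measurement suffices if and only if the ratio $v$ of hazard speed to aircraft speed is at most $[1+(\pi/2-1)^2]^{-1/2}\approx0.868$. For every $v<1$ we give a sampling period that loses nothing, and we prove that it is the longest possible whenever it is shorter than a quarter turn (numerically, for $v\ge0.889$). Finitely many adaptively timed measurements suffice for every $v<1$. Their least number grows like $(1-v)^{-1/2}$, and we determine it asymptotically to within a factor of $4/3$.

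## I. Introduction

A camera tells an unmanned aircraft the direction of a hazard but not its distance. Molloy, Perez and Williams [1] showed that this costs nothing against a slower hazard that can change heading instantly. Turning away at the maximum rate until the hazard is astern maximises the guaranteed miss-distance, whatever the range. Their strategy consults the bearing at every instant. In this paper we determine how much of that information can be discarded without losing any miss-distance.

### A. Motivation

Turning away from a hazard moves it out of the view of a forward-facing sensor. The strategy of [1] therefore calls for all-round coverage as well as uninterrupted tracking. If the bearing at first detection were enough, neither would be needed.

The obstacle is that the correct length of the turn depends on the range. A distant hazard demands a long turn. A nearby hazard on the same bearing can cut across that turn and hit the aircraft. Continuous measurement resolves this conflict automatically, whereas an aircraft that measures rarely must fly one path that serves both hazards.

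### B. Related Work

The miss-distance criterion goes back to Merz [2]. Exarchos, Tsiotras and Pachter [3,4] solved the capture game between an agile pursuer and a turn-limited evader. The miss-distance game was solved in [1], where discretised bearings and a limited field of view are listed as extensions to be explored. Later work with the same kinematics treats escape from surveillance under state feedback [5].

The closest results on sparse sensing concern pursuers. Aleem, Nowzari and Pappas [6] and Maity [7] bound the number of measurements with which a pursuer matches its continuous-sensing performance. In those works both players are agile and each measurement gives a full position, so neither turning limits nor unknown range play a part. Vander Hook and Isler [8] study pursuit with inaccurate bearings. Callari et al. [9] evaluate one-shot avoidance manoeuvres by simulation, using estimates of the position and velocity of a non-reacting intruder. We know of no earlier result on the number or spacing of the bearings needed to attain the value of the game in [1].

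### C. Contributions

Call a bearing measurement a *look*. Call a deterministic strategy *lossless* if it guarantees the full-information miss-distance from every initial position. For one hazard with speed ratio $v<1$, we prove three results.

1. One look suffices exactly when $v\le v^*\approx0.868$ (Theorem 1). A single rule covers all these speeds: turn away until the direction in which the hazard was seen is about $150.3^\circ$ off the nose, then fly straight.
2. Periodic looks are lossless with an explicit period $\tau(v)$. No longer period is lossless when $\tau(v)<\pi/2$ (Theorem 2).
3. At most $\lceil\pi/(6\arccos v)+1/3\rceil$ looks suffice for the entire flight. As $v\to1$, more than three quarters of that number are necessary (Theorem 3).

The strategies need only an upper bound on $v$. The impossibility results hold even when $v$ is known, and they use hazards that may start arbitrarily close to the aircraft.

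Section II formulates the problem, and Sec. III expresses the value of the game in a convenient form. Section IV proves the three theorems. Section V gives numerical values, and Sec. VI concludes.

## II. Problem Formulation

### A. Equations of Motion

We work in $\mathbb R^2$ or $\mathbb R^3$, in units in which the aircraft's speed and maximum turn rate are one. The aircraft has position $A(t)$ and heading $e=\dot A$, and the hazard has position $H(t)$. They satisfy

$$|e|=1,\qquad|\dot e|\le1,\qquad|\dot H|\le v,\qquad0<v<1 .$$

Put $Z=A-H$ and $r=|Z|$, and let $\delta\in[0,\pi]$ be the angle between $e$ and $Z$. The bearing angle of [1] is $\pi-\delta$. The miss-distance is $\inf_{t\ge0}r(t)$, taken over the whole flight.

Given a state, we choose a plane containing $e$ and $Z$. We write $n(\varphi)$ for the unit vector in that plane at angle $\varphi$ from $e$, oriented so that $Z=r\,n(\delta)$. Unless stated otherwise, the state is the initial one and $A(0)=0$.

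### B. Looks and Lossless Strategies

A look at time $t$ returns $Z(t)/r(t)$. The first look is at time $0$. A strategy chooses the aircraft's path and its later look times deterministically from the results of earlier looks.

Let $V(Z,e)$ be the largest miss-distance that an aircraft with continuous, full state information can guarantee at speed ratio $v$. A strategy is *lossless at $v$* if its miss-distance is at least $V(Z(0),e(0))$ for every initial position and every hazard path with $|\dot H|\le v$. Let $N(v)$ be the least $N$ for which some strategy that is lossless at $v$ never takes more than $N$ looks.

## III. The Value of the Game and Two Basic Manoeuvres

Throughout, $x_+=\max\{x,0\}$ and

$$\alpha=\arccos v,\qquad F(s)=\sin s-vs,\qquad L(a)=\int_0^a(v-\cos s)_+\,ds\quad(0\le a\le\pi).$$

The function $F$ is odd and concave on $[0,\pi]$, where it has its maximum at $\alpha$. We have $L=0$ on $[0,\alpha]$ and $L=F(\alpha)-F$ on $[\alpha,\pi]$.

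### A. Margins and the Value

For a unit vector $n$ at angle $a$ from $e$, define the *margin* $M_n$ and the best margin $U$ by

$$M_n=\langle Z,n\rangle-L(a),\qquad U(Z,e)=\max_{|n|=1}M_n\le r .$$

For fixed $n$ we have $\dot M_n\ge\cos a-v-L'(a)\dot a$. This gives the fact on which all our strategies rest:

> **(M)** Whatever the hazard does, $M_n$ does not decrease while $a\le\alpha$, or while the aircraft turns towards $n$ at the maximum rate.

Among directions at a given angle from $e$, the margin is largest in the half-plane containing $Z$. Hence $U$ is the maximum over $[0,\pi]$ of

$$M(\varphi)=r\cos(\delta-\varphi)-L(\varphi).$$

Suppose that $U>0$, and let $\varphi_1$ be a maximiser. If $\delta\le\alpha$, then $\varphi_1=\delta$. Otherwise, inspecting $M'$ gives

$$\alpha<\varphi_1<\delta<\varphi_1+\pi/2,\qquad r\sin(\delta-\varphi_1)=v-\cos\varphi_1. \tag{1}$$

The full-information game was solved by Isaacs' method in [1]. We need its value in terms of margins and for the whole flight, so we give a direct proof. The hazard's strategy is a version of the extremal aiming of Krasovskii and Subbotin [10].

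**Proposition 1.** *The value is $V=U_+$. In particular, against any causal aircraft strategy and for any $\eta>0$, the hazard can bring the range below $U_++\eta$.*

*Proof.* By (M), the aircraft guarantees $U$ by turning towards a maximising direction and then holding it.

For the converse, take $v'<v$ close to $v$ and $c\in(0,U_++\eta/2)$ such that $c$ exceeds the best margin computed with $v'$. Let $\alpha'=\arccos v'$, and let $g$ be $c$ plus the function $L$ for speed $v'$. The curve

$$z(a)=g(a)\,n(a)+g'(a)\,n(a+\pi/2)$$

has derivative $(g+g'')\,n(a+\pi/2)$, and $g+g''>0$. Its coordinate normal to $e$ starts at zero, increases up to $a=\pi/2$, and then decreases to $-(1+v')$. So the curve returns to the axis at a unique $a_c\in(\pi/2,\pi)$, at a point $-Re$ with $R>0$.

Revolving this arc about $e$ bounds a convex body $K(e)$. Its support function, in terms of the angle from $e$, is $k(a)=g(a)$ for $a\le a_c$ and $k(a)=-R\cos a$ for $a\ge a_c$. The body is the intersection of its supporting half-spaces with $a\le a_c$, so it contains $Z(0)$. Since $R\sin a_c=v'-\cos a_c$ and $\cos a+R\sin a$ decreases on $[\pi/2,\pi]$,

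$$\cos a+|k'(a)|\le\max\{v',\cos a\}\qquad(0\le a\le\pi). \tag{2}$$

Choose a step $\Delta<\min\{(v-v')/2,\eta/4\}$ and an integer $m$ so large that $\kappa=1/(m\Delta)$ satisfies $\kappa\max k\le(v-v')/2$. For $t_j=j\Delta$, let $D_j$ be the distance from $H(t_j)$ to

$$S_j=A(t_j)-(1-\kappa t_j)K(e(t_j)).$$

Then $D_0=0$. As long as $D_j\le v\Delta$, the hazard moves so that $H(t_{j+1})\in S_j$. If this condition holds for all $j\le m$, then $r(t_m)\le v\Delta<\eta$, because $S_m=\{A(t_m)\}$.

Otherwise, let $j+1$ be the first index at which it fails. Write $Z(t_{j+1})=z+D_{j+1}n$, where $z$ is the nearest point of $(1-\kappa t_{j+1})K(e(t_{j+1}))$ and $n$ is an outward normal there. With $a(t)$ the angle between $e(t)$ and $n$, put

$$G(t)=\langle A(t)-H(t_{j+1}),n\rangle-(1-\kappa t)\,k(a(t)).$$

Then $G(t_j)\le0$ and $G(t_{j+1})=D_{j+1}$. By (2), $\dot G\le\max\{v',\cos a\}+(v-v')/2$.

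If $a(t_{j+1})\ge\alpha'$, then $\cos a\le v'+\Delta$ throughout the step. This gives $D_{j+1}\le v\Delta$, a contradiction. So $a(t_{j+1})<\alpha'$. There $k$ is constant, which means that $z=(1-\kappa t_{j+1})c\,n$. Hence $r(t_{j+1})\le c+2\Delta<U_++\eta$. ∎

### B. Turning and Then Flying Straight

For $0<\beta<\pi/2$ and $0<h\le\infty$, define the following strategy.

> **Rule $\mathcal R(\beta,h)$.** Look at times $0,h,2h,\dots$. After each look, turn at the maximum rate towards the measured direction of $Z$ through the angle $(\delta-\beta)_+$, and then fly straight. Abandon any unfinished turn at the next look.

The case $h=\infty$ uses one look.

**Lemma 1.** *Let $\beta\le\alpha$ and $U(0)>0$. Under $\mathcal R(\beta,h)$, consider a finite time $t\le h$, and put $\sigma=\min\{t,(\delta-\beta)_+\}$ and $\ell=t-\sigma$.*

*(i) If $\sigma\le\varphi_1+\alpha$, then $U(t)\ge U(0)$.*

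*(ii) Otherwise (1) holds and, for every $\varphi\in[\alpha,\sigma-\alpha]$,*

$$U(t)\ge M(\varphi)+2F(\sigma-\varphi)+\ell F'(\sigma-\varphi). \tag{3}$$

*Here $\delta$, $\varphi_1$ and $M$ refer to the initial state.*

*Proof.* (i) During the turn, the aircraft is either turning towards $n(\varphi_1)$ or heading within $\alpha$ of it. If there is a straight segment, its heading is $\sigma\ge\delta-\beta\ge\varphi_1-\alpha$. So (M) applies throughout.

(ii) We have $\delta>\alpha$, since otherwise $\sigma\le\delta=\varphi_1$. Integrating along the path gives

$$\langle Z(t),n(\varphi)\rangle\ge r(0)\cos(\delta-\varphi)+F(\varphi)+F(\sigma-\varphi)+\ell F'(\sigma-\varphi).$$

Subtract $L(\sigma-\varphi)=F(\alpha)-F(\sigma-\varphi)$ and use $F(\varphi)=F(\alpha)-L(\varphi)$. ∎

### C. The Turn Forced by a Distant Hazard

**Lemma 2.** *Let $\alpha<\delta<\pi$, $\sigma=\delta-\alpha$ and $n=n(\delta)$.*

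*(i) Every aircraft path satisfies $\langle A(\sigma),n\rangle-v\sigma\le-L(\delta)$. Equality holds only if $e(t)=n(t)$ on $[0,\sigma]$.*

*(ii) Suppose that a strategy is lossless at $v$ and takes no second look before time $T\ge\sigma$ when the first look returns $n$. Then $e(t)=n(t)$ on $[0,\sigma]$, and*

$$\langle A(t)-A(\sigma),n\rangle\ge v(t-\sigma)\qquad(\sigma\le t\le T). \tag{4}$$

*Proof.* (i) The angle between $e(t)$ and $n$ is at least $\delta-t$. Integration gives the inequality. Equality forces $e$ to follow the unique shortest great-circle arc towards $n$ at unit speed.

(ii) The path on $[0,T]$ does not depend on the initial range $R$, and the value is at least $R-L(\delta)$. A distant hazard may fly straight at $A(t)$, so $|A(t)+Rn|-vt\ge R-L(\delta)$. Letting $R\to\infty$ gives $\langle A(t),n\rangle-vt\ge-L(\delta)$. At $t=\sigma$ this forces equality in (i), and subtracting that equality gives (4). ∎

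## IV. The Number and Spacing of Looks

### A. A Single Look

Define

$$\beta^*=\arctan(\pi/2-1)\approx29.7^\circ,\qquad v^*=\cos\beta^*=\frac1{\sqrt{1+(\pi/2-1)^2}}\approx0.8685 .$$

A blind turn can be as long as $\pi$. The next lemma shows that a positive value limits the damage: the deficit in margin is no worse than that caused by a quarter turn.

**Lemma 3.** *Let $\tan\beta\ge1/2$ and $\beta\le\alpha<\delta$, and suppose that $U>0$. If $\varphi_1<\varphi\le\delta-\alpha-\beta$, then*

$$M(\varphi_1)-M(\varphi)\le L(\pi/2-\beta).$$

*Proof.* Put

$$\varepsilon=\pi/2-(\delta-\varphi_1),\qquad\mu=\tfrac12(\pi/2-\varepsilon-\alpha-\beta),\qquad s_0=\delta-\pi/2-\alpha .$$

Both $\varepsilon$ and $\mu$ are positive, and $\varphi\le\varphi_1+2\mu$. For $s\in[\varphi_1,\varphi]$ we have $s-s_0\in[\alpha+\varepsilon,\pi/2-\beta]$. Therefore

$$-M'(s)=L'(s-s_0)-D(s),\qquad D(s)=r\sin(\delta-s)+\cos s-\cos(s-s_0).$$

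It suffices to prove that $\int_{\varphi_1}^\varphi D\ge0$. Since $D''=-D$, this integral has the sign of $D$ at the midpoint, which lies in $[\varphi_1,\varphi_1+\mu]$. That interval is shorter than $\pi$, so we need only show that $D$ is positive at both of its ends.

Let $C=v-\cos\varphi_1$ and $S=\sin\varphi_1-\sin\alpha$. By (1), $r\cos\varepsilon=C$, and so

$$D(\varphi_1)=\cos\alpha-\cos(\alpha+\varepsilon)>0,\qquad D'(\varphi_1)=\sin(\alpha+\varepsilon)-\sin\alpha-S-C\tan\varepsilon .$$

Consequently,

$$D(\varphi_1+\mu)=2\sin\frac\varepsilon2\,\sin\Big(\frac\pi4+\frac{\alpha-\beta}2\Big)-(S+C\tan\varepsilon)\sin\mu . \tag{5}$$

The first term is at least $\sqrt2\sin(\varepsilon/2)$.

To bound the second, regard $C$, $S$ and $L$ as functions of $\varphi_1\in[\alpha,\pi]$. All three vanish at $\alpha$, and $L'=C$. With $m=(\varphi_1+\alpha)/2$ we have $S=C\cot m$, so

$$(C^2)'=2C\sin\varphi_1\le2C,\qquad(SC)'=C\,\frac{\sin(3m-\alpha)}{\sin m}\le2C .$$

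The last inequality is immediate for $\pi/6\le m\le3\pi/4$. For $m<\pi/6$, the fraction is at most $\cot\alpha\le2$. Thus $C^2\le2L$ and $SC\le2L$. The hypothesis $U>0$ says that $L(\varphi_1)<C\tan\varepsilon$. Hence both $C$ and $S$ are less than $2\tan\varepsilon$.

Next, $\mu\le\arctan(1/3)-\varepsilon/2$, because $\alpha\ge\beta\ge\arctan(1/2)$. So $p=\tan(\varepsilon/2)$ is less than $1/3$, and

$$\tan\varepsilon=\frac{2p}{1-p^2}\le3p,\qquad\sin\mu\le\frac{(1-3p)\cos(\varepsilon/2)}{\sqrt{10}} .$$

It follows that

$$(S+C\tan\varepsilon)\sin\mu\le\frac{4p\,(1+3p)(1-3p)}{1-p^2}\cdot\frac{\cos(\varepsilon/2)}{\sqrt{10}}\le\frac4{\sqrt{10}}\sin\frac\varepsilon2 .$$

As $4/\sqrt{10}<\sqrt2$, the expression (5) is positive. ∎

**Theorem 1.** *The single-look rule $\mathcal R(\beta^*,\infty)$ is lossless at every $v\le v^*$. If $v>v^*$, no single-look strategy is lossless at $v$, and neither is any strategy that takes no second look before time $\pi/2-1+\cot\alpha$.*

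*Proof.* Let $v\le v^*$, so that $\alpha\ge\beta=\beta^*$. We may assume that $U(0)>0$. Only case (ii) of Lemma 1 needs attention. Take $\varphi=\sigma-\alpha$ in (3). Since $F'(\alpha)=0$ and $\tan\beta^*>1/2$, Lemma 3 gives

$$U(t)-U(0)\ge2F(\alpha)-L(\pi/2-\beta)=\sin\alpha+\cos\beta-(\pi/2+\alpha-\beta)\cos\alpha .$$

Here we used $\pi/2-\beta>\alpha$, which follows from $\alpha+\beta<\delta-\varphi_1<\pi/2$. The right side vanishes at $\alpha=\beta^*$, and its derivative in $\alpha$ is $(\pi/2+\alpha-\beta)\sin\alpha>0$. Hence $r(t)\ge U(t)\ge U(0)$ for all $t$.

Now let $v>v^*$. Then

$$F(\pi/2-\alpha)+F(\alpha)=v\,(1+\tan\alpha-\pi/2)<0 .$$

Choose $\sigma\in(2\alpha,\pi/2)$ with $F(\sigma-\alpha)+F(\alpha)<0$, and put

$$\delta=\sigma+\alpha,\qquad\ell=\frac{\cos\alpha-\cos(\sigma-\alpha)}{\sin\alpha}\in(0,\cot\alpha-1).$$

Suppose that a lossless strategy takes no second look before time $t=\sigma+\ell$. By Lemma 2, $A(\sigma)=2\sin(\sigma/2)\,n(\sigma/2)$.

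The displacement $Y=A(t)-A(\sigma)$ has length at most $\ell$. By (4), it points within $\alpha$ of $n(\delta)$, so it makes an angle of at least $\sigma/2$ with $A(\sigma)$. Thus $|A(t)|\le|A(\sigma)+\ell\,n(\sigma)|$. Our choice of $\ell$ makes the latter vector a positive multiple of $n(\sigma-\alpha)$. Taking its component in that direction gives

$$|A(t)|-vt\le F(\sigma-\alpha)+F(\alpha)<0 .$$

A hazard starting at $-\rho\,n(\delta)$, with $\rho>0$ small, can therefore hit the aircraft at time $t$. Yet the value there is at least $M(\alpha)=\rho\cos\sigma>0$. This is a contradiction. ∎

Above $v^*$, then, any single-look strategy that is optimal against distant hazards admits an avoidable collision with a near one.

A known lower bound on the initial range removes this obstruction. Case (ii) of Lemma 1 requires $\alpha+\beta<\delta-\varphi_1<\pi/2$, and (1) then gives $r(0)\sin(\alpha+\beta)<1+v$. So, for any $v<1$, the rule $\mathcal R(\alpha,\infty)$ attains the value whenever $r(0)\ge(1+v)/\sin2\alpha$.

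### B. Periodic Looks

Define

$$\tau(v)=\max\{a+b:\ a,b\in[\alpha,\pi],\ \ F(a)+2F(b)\ge F(\alpha)\}. \tag{6}$$

The constraint can also be written as $2F(b)\ge L(a)$. It holds at $a=b=\alpha$, so $\tau(v)\ge2\alpha$.

The function $\tau$ is nonincreasing. Indeed, lowering $v$ raises $F$ and lowers $L$. The constraint is still satisfied if $a$ and $b$ are then raised, where necessary, to the new value of $\alpha$.

**Theorem 2.** *Let $0<\bar v<1$.*

*(i) If $h\le\tau(\bar v)$, then $\mathcal R(\arccos\bar v,h)$ is lossless at every $v\le\bar v$.*

*(ii) If $\tau(v)<\pi/2$ and $h>\tau(v)$, then no strategy that takes no second look before time $h$ is lossless at $v$.*

*Proof.* (i) Assume that $U(0)>0$. It suffices to show that $U(t)\ge U(0)$ for $t\le h$, since the argument can be repeated from each look. Let $(a,b)$ attain $\tau(v)$, so that $t\le a+b$. In case (ii) of Lemma 1, choose

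$$\varphi=\min\{\max\{\varphi_1,a\},\,\sigma-\alpha\},\qquad b'=\sigma-\varphi\ge\alpha .$$

We claim that $2F(b')+\ell F'(b')\ge2F(b)$. If $b'=\alpha$, this is clear. Otherwise $\varphi\ge a$, so $b'+\ell=t-\varphi\le b$. Concavity and $F'(b')\le0$ then give

$$2F(b')+\ell F'(b')\ge2F(b'+\ell)\ge2F(b).$$

By (3) and the constraint in (6), $U(t)\ge M(\varphi)+L(a)$. If $\varphi=\varphi_1$, this is at least $U(0)$. Otherwise $\varphi_1<\varphi\le a$ and $\varphi<\delta$, so

$$M(\varphi)+L(a)\ge r(0)\cos(\delta-\varphi)\ge r(0)\cos(\delta-\varphi_1)\ge U(0).$$

(ii) Choose $\sigma$ with $\tau(v)<\sigma<\min\{h,\pi/2\}$, and let $\delta=\sigma+\alpha$. By Lemma 2, a lossless strategy turns through $\sigma$.

The vector $A(\sigma)$ makes the angle $\sigma/2>\alpha$ with $e(\sigma)$, and $u=U(A(\sigma),e(\sigma))\ge\sin\sigma>0$. By (1), $u$ is attained in a direction $n(a)$ with $a=\sigma-b$ and $\alpha<b<\sigma/2$. Since $a+b>\tau(v)$,

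$$u-v\sigma=F(a)+F(b)-L(b)=F(a)+2F(b)-F(\alpha)<0 .$$

A hazard starting at $-\rho\,n(\delta)$, with $\rho>0$ small, can therefore be at $u\,n(a)$ at time $\sigma$.

We show that the value at that moment is zero. Put $w(s)=n(\sigma-s)$ and $Y=A(\sigma)-u\,n(a)$. The first-order condition at the maximum gives

$$Y=L(b)\,w(b)+L'(b)\,w(b+\pi/2).$$

Since $b<\pi/2$, the vector $Y$ lies in the half-plane swept out by $w(s)$, $0\le s\le\pi$. The function $q(s)=L(s)-\langle Y,w(s)\rangle$ satisfies $q(b)=q'(b)=0$ and $q''+q=L''+L\ge0$. Hence

$$q(s)=\int_b^s\sin(s-x)\,\big(L''(x)+L(x)\big)\,dx\ge0\qquad(0\le s\le\pi).$$

Thus $U(Y,e(\sigma))\le0$. By Proposition 1, the hazard can now make the range arbitrarily small. The initial value was at least $\rho\cos\sigma>0$, so the strategy is not lossless. ∎

Numerically, $\tau(v)<\pi/2$ for $v\ge0.889$. In the narrow interval between $v^*$ and this speed we do not determine the critical period. Theorems 1 and 2 place it between $\tau(v)$ and $\pi/2-1+\cot\alpha$.

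As $v\to1$, the constraint in (6) forces $a,b=O(\alpha)$, and $\alpha^{-3}F(\alpha x)\to(3x-x^3)/6$. Therefore

$$\frac{\tau(v)}{\alpha}\to\max\{x+y:\ x,y\ge1,\ \ 3x-x^3+2(3y-y^3)\ge2\}\approx3.275 .$$

### C. Adaptively Timed Looks

The periodic rule never stops looking. We now show that the aircraft can stop, and that no choice of timing improves the order of the number of looks. The lower bound uses a near hazard that imitates a distant one, an idea familiar from motion camouflage [11]. Here the imitation is needed only at the looks, and between them the hazard gains ground by flying chords of the aircraft's turn.

**Theorem 3.** *For every $v\in(0,1)$,*

$$N(v)\le\Big\lceil\frac{\pi}{6\arccos v}+\frac13\Big\rceil,$$

*and one strategy meeting this bound is lossless at $v$ and at all lower speeds. Moreover,*

$$\liminf_{v\to1}N(v)\arccos v\ge0.396 .$$

*Proof of the upper bound.* Let $\beta$ be the arccosine of the design speed, and let $\alpha\ge\beta$ correspond to the actual speed. Let $\delta_0$ be the angle at the first look. The aircraft stays in the initial plane, and we use only margins for directions in that plane. We may therefore project $Z$ onto it. A look determines the direction of the projection, which is nonzero whenever one of these margins is positive.

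The aircraft turns with $e(t)=n(t)$, but never beyond $\sigma=(\delta_0-\beta)_+$. It looks at those of the times

$$t_k=\max\{2\beta,\ \delta_0-\pi/2+\beta\}+3\beta(k-1),\qquad k\ge1,$$

that are less than $\sigma$. Let $\delta_k\in(-\pi,\pi]$ be the signed angle from $e(t_k)$ to $Z(t_k)$.

- If $\delta_k\ge2\beta$, the turn continues.
- If $\delta_k<2\beta$, the aircraft turns through a further $s=\min\{(\delta_k-\beta)_+,\sigma-t_k\}$ and takes no more looks.

Once the turn ends, the aircraft flies straight for ever. If any $t_k$ is less than $\sigma$, then $\sigma-t_1\le\pi/2-2\beta$. So the number of looks is at most $1+\lceil\pi/(6\beta)-2/3\rceil$, as claimed.

Assume that $U(0)>0$. Until the second alternative occurs, we maintain the following property during the turn:

> **(I)** At time $t$, some $\varphi\in[t-\alpha,\delta_0]$ satisfies $M_{n(\varphi)}(t)\ge U(0)$.

By (1) and (M), the choice $\varphi=\varphi_1$ works up to time $\min\{t_1,\sigma\}$. If (I) holds at time $\sigma$, the final heading is within $\alpha$ of $n(\varphi)$, and (M) completes the proof.

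Suppose that (I) holds at $t_k$. Measure times from $t_k$ and angles from $e(t_k)$. Then $-\alpha\le\varphi\le\delta_0-t_k<\pi/2$. The margin is positive, so $|\delta_k-\varphi|<\pi/2$. Moving $\varphi$ towards $\delta_k$, without passing it, increases $\langle Z(t_k),n(\varphi)\rangle$.

*Case $\delta_k\ge2\beta$.* Consider an elapsed time $t\le3\beta$ within the turn. If $\varphi\ge t-\alpha$, keep $\varphi$ and use (M). Otherwise use $\varphi'=t-\alpha$, which satisfies $\varphi<\varphi'\le2\beta\le\delta_k$. Integrating along the turn shows that its margin at elapsed time $t$ is at least

$$U(0)+F(\varphi')+F(\alpha).$$

On $[-\alpha,2\alpha]$, the function $F$ is least at an endpoint. We have $F(-\alpha)+F(\alpha)=0$ and

$$F(2\alpha)+F(\alpha)=v\,(2\sin\alpha+\tan\alpha-3\alpha)\ge0,$$

because $2\cos x+\sec^2x\ge3$ on $[0,\pi/2)$. So (I) persists until the next look or the end of the turn.

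*Case $\delta_k<2\beta$.* Here $s<\beta$. Let $\varphi'$ be the point of $[s-\alpha,s+\beta]$ nearest to $\varphi$.

- If $\varphi>s+\beta$, then $s<\sigma-t_k$, so $\delta_k\le s+\beta=\varphi'<\varphi$.
- If $\varphi<s-\alpha$, then $s>0$, so $\varphi<\varphi'<0<\delta_k$.

Either change moves $\varphi$ towards both $\delta_k$ and $0$, and so does not lower the margin. By (M), the margin of $\varphi'$ does not decrease during the rest of the flight. Thus $r\ge U(0)$ at all times. ∎

*Proof of the lower bound.* Fix $\delta\in(0,\pi/2)$ and write $n=n(\delta)$. Take $v$ so close to one that $\alpha<\delta$ and $v'=v-(1-v)^2>\sin\delta$. Put $\sigma=\delta-\alpha$, and consider a lossless strategy with at most $N=N(v)$ looks.

Run it against the hazard $H_R(t)=(vt-R)n$, and call the resulting quantities $A_R$, $e_R$ and $Z_R$. As $R\to\infty$,

$$R-L(\delta)\le|Z_R(\sigma)|=R+\langle A_R(\sigma),n\rangle-v\sigma+O(1/R).$$

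By Lemma 2(i) and the Arzelà–Ascoli theorem, $e_R(t)\to n(t)$ uniformly on $[0,\sigma]$.

Let $0=t_0<\dots<t_{m-1}$ be the look times before $\sigma$, so that $m\le N$, and put $t_m=\sigma$. These times may depend on $R$. For the $i$th gap, let $g_i$ be its length and $s_i$ its midpoint, and define

$$\gamma_i=\delta-s_i,\qquad c_i=\frac{\sin(g_i/2)}{g_i/2},\qquad p_i=c_i\cos\gamma_i-\sqrt{v'^2-c_i^2\sin^2\gamma_i}.$$

The aircraft's mean velocity on the gap is $c_i\,n(s_i)+o(1)$, uniformly in $i$. Also $|p_i|\le1$ and $|c_i\,n(s_i)-p_in|=v'$. We claim that, for large $R$,

$$\sum_ip_ig_i\ge0. \tag{7}$$

Suppose not. Choose $\rho_0>0$ so small that the sequence $\rho_i=\rho_{i-1}+p_ig_i$ reaches a nonpositive value. Let $j$ be the first index at which it does, and reset $\rho_j$ to zero. The new slope on gap $j$ lies in $[p_j,0)$. Since $p_j<0$ implies $c_j<v'$, convexity shows that $|c_j\,n(s_j)-pn|\le v'$ for this slope $p$ as well.

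Let a second hazard fly straight between the points

$$H(t_i)=A_R(t_i)-\rho_iZ_R(t_i)/R,\qquad0\le i\le j .$$

We have $Z_R/R\to n$ uniformly, $|\dot Z_R|\le2$ and $\rho_i\le\pi$. So this hazard's speed is at most $v'+o(1)<v$. It gives the same results as $H_R$ at all looks before $t_j$. The aircraft therefore flies $A_R$ and is hit at time $t_j$. But the initial value is at least $\rho_0\cos\delta>0$. This contradiction proves (7).

For each $v$, fix one partition satisfying (7). Write $p_i=(c_i^2-v'^2)/D_i$, where

$$D_i=c_i\cos\gamma_i+\sqrt{v'^2-c_i^2\sin^2\gamma_i}\in[0.9\cos\delta,\,2].$$

Then (7) becomes

$$\sum_i\frac{g_i(1-c_i^2)}{D_i}\le(1-v'^2)\sum_i\frac{g_i}{D_i}.$$

Now let $v\to1$. The right side is $O(\alpha^2)$, so $\max_ig_i\to0$. Uniformly in $i$, we then have $D_i\sim2\cos\gamma_i$ and $1-c_i^2\sim g_i^2/12$. Also $1-v'^2\sim\alpha^2$. Hence

$$\sum_ig_i^3\sec\gamma_i\le(12+o(1))\,\alpha^2I_2,\qquad I_2=\int_0^\delta\sec x\,dx .$$

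Hölder's inequality gives

$$\Big(\sum_ig_i\sec^{1/3}\gamma_i\Big)^3\le N^2\sum_ig_i^3\sec\gamma_i .$$

The sum on the left tends to $I_1=\int_0^\delta\sec^{1/3}x\,dx$. Therefore $\liminf\alpha^2N^2\ge I_1^3/(12I_2)$.

Finally, take $\delta=\pi/2-0.08$. Then

$$I_1=\frac{\sqrt\pi\,\Gamma(1/3)}{2\,\Gamma(5/6)}-\int_0^{0.08}(\sin x)^{-1/3}dx>1.824,\qquad I_2=\ln\cot0.04<3.219,$$

and $1.824^3/(12\cdot3.219)>0.396^2$. ∎

Since $\pi/6<\frac43\cdot0.396$ and $\arccos v\sim\sqrt{2(1-v)}$, the two bounds have order $(1-v)^{-1/2}$ and agree asymptotically within a factor of $4/3$. Together with Theorem 1, the upper bound also gives

$$N(v)=2\qquad\text{for}\quad v^*<v\le\cos(\pi/10)\approx0.951 .$$

## V. Numerical Values

Table 1 evaluates the formulas above and involves no flight simulation. The conversion to seconds assumes a level turn at 60 knots and $60^\circ$ of bank, for which the unit of time is about 1.82 s.

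**Table 1. Sensing requirements for lossless avoidance.**

| Speed ratio $v$ | Longest lossless period | In seconds | Looks $N(v)$ |
|---|---|---|---|
| $\le0.868$ | $\infty$ | $\infty$ | 1 |
| 0.90 | 1.49 | 2.7 | 2 |
| 0.95 | 1.04 | 1.9 | 2 |
| 0.98 | 0.66 | 1.2 | at most 3 |
| 0.99 | 0.46 | 0.8 | at most 5 |

Three test cases in [1] have a slower hazard: C11, C16 and O2, with speed ratios 0.66 and 0.75. All three lie in the first row. In the point-mass model, the aircraft can therefore lose sight of the hazard immediately after detection and still secure the value of the game.

## VI. Conclusion

Against one slower, agile hazard, the full-information miss-distance can be guaranteed from every initial position with finitely many exact bearings. One bearing is enough precisely up to the speed ratio $v^*\approx0.868$, and two are enough up to $\cos(\pi/10)\approx0.951$. Near equal speeds, the number required grows like $(1-v)^{-1/2}$, because a near hazard can pose as a distant one while cutting the corners of the aircraft's turn.

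Two quantities remain undetermined: the critical period for speed ratios between $v^*$ and about $0.889$, and the exact constant in the growth of $N(v)$. Randomised strategies, measurement errors and faster hazards are outside the scope of our results.
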